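# How Much Does Independent Splitting Lose? The Set Cover Gap in Fine-Grained Sequential Pattern Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-grained sequential pattern mining refines a coarse pattern, such as office → gym → restaurant, into non-overlapping frequent patterns. The simplest method splits the places at each position independently. We determine how much this method loses. Fix the length k, and suppose there are m non-overlapping patterns with support at least σ and mean squared group radius at most ρ (a stronger condition than the original variance bound). We show that random independent splitting finds m^{1/g_k} such patterns, up to factors polylogarithmic in m and σ, with ρ relaxed to (1+ε)ρ. Here g_k is the worst integrality gap of weighted set cover on k elements. Thus the loss is polylogarithmic for k ≤ 2, while the exponent is 3/4 for k = 3 and Θ(1/log k) in general. The exponent cannot be improved by any recursive splitting of groups, whatever its running time. Improving it by any method is NP-hard, even with a small constant slack in the support.

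## 1. INTRODUCTION

A semantic trajectory records the places a person visits, with their times, locations and categories. Zhang et al. [16] introduced the problem of mining fine-grained sequential patterns from such data. A pattern is a sequence of groups of places, and the goal is a set of frequent, compact and non-overlapping patterns with large total support. Their algorithm, SPLITTER, first finds coarse patterns at the level of categories and then refines each one.

The refinement involves a design choice. One can split the offices, the gyms and the restaurants separately, and report the frequent combinations of subgroups. Alternatively, one can group entire movements, so that a place may belong to different groups in different patterns. Zhang et al. choose the second option, after showing on a length-2 example that the first can miss patterns. This raises three questions: (1) How many patterns can independent splitting miss? (2) Does it help to split the groups recursively and adaptively? (3) Can an efficient algorithm recover what is missed?

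Consider a running example with three people and σ = 3. The first has q office–gym pairs and follows each with any of q² restaurants. The second has q gym–restaurant pairs and starts from any of q² offices. The third has q office–restaurant pairs and uses any of q² gyms. All these places are distinct and close together.

For each (u,v) ∈ Z_q², form a pattern from pair u of the first person, pair v of the second, pair u+v of the third, and the three unpaired places numbered (u,v). Two such patterns share at most one pair. A pair involves only two positions, so we obtain q² non-overlapping frequent patterns. Yet splitting the groups yields at most q^{3/2} (Section 5.1). The exponents have a simple meaning: covering three positions takes two pairs, whereas covering them fractionally takes 3/2.

**Contributions.** We show that this covering gap accounts for all the polynomial loss. Throughout, k is fixed. Our algorithm is compared with patterns of bounded mean squared radius, and may exceed that bound by a factor 1+ε. Section 4.3 explains why the variance bound alone is insufficient.

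(1) If m patterns exist, random independent splitting finds m^{1/g_k} of them, up to polylogarithmic factors. For k ≤ 2, this gives a polylogarithmic approximation of the optimal total support.

(2) On every database, the same algorithm is within a polylogarithmic factor of the best recursive splitting. On some databases, recursive splitting finds at most m^{1/g_k} patterns.

(3) It is NP-hard to guarantee a larger exponent, even for algorithms that may output arbitrary non-overlapping patterns.

Thus grouping entire movements has a polynomial advantage precisely when k ≥ 3, but the best worst-case exponent available to an efficient algorithm is already attained by independent splitting.

## 2. PRELIMINARIES

### 2.1 Problem Description

Fix a coarse pattern P₁ → ⋯ → P_k and a time constraint Δt > 0. A *snippet* of a trajectory o is a tuple in P₁ × ⋯ × P_k whose places o visits in order, with consecutive gaps at most Δt. The input lists the set X_o of snippets of each trajectory, as computed by the first step of [16]. Let n be the number of places plus Σ_o |X_o|.

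We write [k] = {1,…,k}. For a vector a, let a(S) = Σ_{i∈S} a_i and |a| = a([k]). Logarithms are to base 2, and hidden constants depend only on k and ε.

**DEFINITION 1 (PATTERN).** A pattern is a box B = G₁ × ⋯ × G_k with ∅ ≠ G_i ⊆ P_i. A trajectory o is a *visitor* of B if X_o meets B. The support Sup(B) is the number of visitors. Given an integer σ ≥ 1, B is *frequent* if Sup(B) ≥ σ.

Two patterns are non-overlapping in the sense of [16] exactly when they are disjoint boxes. The *coverage* of a disjoint family is the sum of its supports.

**DEFINITION 2 (COMPACTNESS).** Let rad(G) be the radius of the smallest disc containing G. For ρ > 0, a pattern is ρ-compact if (1/k) Σ_i rad(G_i)² ≤ ρ.

Since Var(G) ≤ rad(G)², every frequent ρ-compact pattern is fine-grained in the sense of [16].

**DEFINITION 3 (SPLITTING).** An *independent splitting* partitions each P_i into subgroups. Its *cells* are the products of one subgroup per position. A *splitting tree* has root P₁ × ⋯ × P_k, and each internal node divides one group of its box into two arbitrary parts. A family of patterns is *separable* if its members are contained in distinct leaves of some splitting tree.

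Any family of cells of one independent splitting is separable, and any separable family is disjoint.

**DEFINITION 4 (COVER GAP).** A *cost system* is a family 𝒮 of nonempty sets with union [k], together with positive costs c(S). Let τ be the least cost of a subfamily covering [k], and let

τ\* = min { Σ_S c(S)y_S : y ≥ 0, Σ_{S∋i} y_S ≥ 1 for all i }.

The cover gap g_k is the supremum of τ/τ\* over all cost systems.

It is classical that g_k = Θ(log k) as k grows [15, Chapter 13]. We also need the following elementary facts.

**LEMMA 1.** *The supremum g_k is attained with positive integer costs and is nondecreasing in k. Moreover, g₁ = g₂ = 1 and g₃ = 4/3.*

PROOF. See Appendix.

### 2.2 Overview

The analysis of our algorithm has two steps. The first ignores trajectories. It shows that a large disjoint family of boxes can be weighted so that no partial snippet belongs to much of the weight (Section 3). The second shows that, if these boxes are frequent, a small random box is likely to be frequent too (Section 4). The algorithm never computes the weights. It only guesses how many subgroups to use at each position.

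## 3. FINDING SPREAD FAMILIES

A *fragment* of type S ⊆ [k] chooses a place x_i ∈ P_i for every i ∈ S. A box *contains* the fragment if x_i ∈ G_i for all i ∈ S.

**DEFINITION 5 (SPREAD).** Let a be a vector of k nonnegative integers. A family of patterns is *a-spread* if it has a probability distribution λ such that, for every S and every fragment x of type S,

λ{B : B contains x} ≤ 2^{−a(S)}.

Every nonempty family is 0-spread. If a family of m patterns is a-spread, then

|a| ≤ log m,  (1)

because some member has probability at least 1/m and contains a fragment of type [k].

**LEMMA 2.** *Every family of m ≥ 1 disjoint patterns is a-spread for some a with*

2^{|a|} = Ω( m^{1/g_k} / (log 2m)^{k²} ).

PROOF. Let N−1 be the largest value of |a| for which the family is a-spread. Let A be the set of nonnegative integer vectors with |a| = N. By (1), |A| ≤ (2 log 2m)^{k−1}.

*Step 1: Duality.* Fix a ∈ A. Maximize Σ_B λ_B over λ ≥ 0, subject to the inequalities of Definition 5 for the types with a(S) ≥ 1. The optimum is below 1. Otherwise we could scale λ down to a probability distribution, which satisfies the inequalities with a(S) = 0 automatically.

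By linear programming duality, the fragments of these types have weights w(x) ≥ 0 such that

Σ_x w(x) 2^{−a(type(x))} < 1,

while the fragments contained in any member B have total weight at least 1. Hence B has a type S = S(a,B), with a(S) ≥ 1, in which it contains weight at least 2^{−k}. The total weight of type S is below 2^{a(S)}. Normalizing it gives a distribution ν_{a,S} on fragments of type S, independent of B, such that

ν_{a,S}{x : B contains x} ≥ 2^{−k−a(S)} whenever S = S(a,B).  (2)

*Step 2: A cost system for each pattern.* Fix B. Let 𝒮 = {S(a,B) : a ∈ A}, and let c(S) be the least a(S) over all a with S(a,B) = S.

We claim that every real vector z ≥ 0 satisfying z(S) ≤ c(S) on 𝒮 has |z| < N+k. If not, there is an a ∈ A with a_i ≤ max(0, ⌈z_i⌉−1) for all i. Then a_i ≤ z_i, with strict inequality whenever a_i ≥ 1. For S = S(a,B), we have a(S) ≥ 1, and therefore

a(S) < z(S) ≤ c(S) ≤ a(S),

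a contradiction.

The claim implies that 𝒮 covers [k] and, by duality, that τ\* ≤ N+k. By Definition 4, there are at most k pairs (a^j, S_j) such that S_j = S(a^j,B), the sets S_j cover [k], and

Σ_j a^j(S_j) ≤ g_k(N+k).

Call this list the *signature* of B.

*Step 3: Counting.* Fix a signature and independently draw one fragment from each ν_{a^j,S_j}. Assemble a tuple by taking position i from the first fragment whose type contains i. By (2), each pattern with this signature contains the tuple with probability at least 2^{−k²−g_k(N+k)}.

These events are disjoint, so O(2^{g_k N}) patterns share the signature. There are O(|A|^k) signatures. Thus m = O((log 2m)^{k²} 2^{g_k N}), and the lemma follows because g_k ≥ 1. ∎

For separable families, the cover gap disappears.

**LEMMA 3.** *Every separable family of m ≥ 1 patterns is a-spread for some a with 2^{|a|} = Ω( m / (log 2m)^{k²} ).*

PROOF. See Appendix.

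## 4. FINDING PATTERNS BY RANDOM SPLITTING

### 4.1 The Support of a Random Box

An *a-random box* keeps each place of P_i with probability 2^{−a_i}, independently over places and positions.

We allow a support slack δ ∈ [0,1), where δ = 0 is the exact problem. Put M = min(σ, 1/δ), with M = σ when δ = 0. Let L be the least power of two that is at least 2^{k+1} ln(2M).

**LEMMA 4.** *Suppose a family of frequent patterns is a-spread, and let b_i = max(0, a_i − log L). Then a b-random box has support at least (1−δ)σ with probability at least 1/2.*

PROOF. Let λ witness spreadness. Fix a set V of trajectories with deficit d = σ − |V| > 0. Let U be an a-random box, and let new(U) count its visitors outside V. We first prove

E[min(d, new(U))] ≥ 2^{−k−1}d.  (3)

Independently of U, mark each trajectory outside V with probability 1/d. Every member of the family has at least d visitors outside V, so it has a marked visitor with probability at least 1/2.

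Fix the marks. Let μ be the λ-mass of the members with a marked visitor. In each such member B, choose a snippet x_B of a marked visitor. Summing over these members, define

Y = 2^{|a|} Σ_B λ_B **1**[x_B ∈ U].

Then E[Y] = μ. If x_B and x_{B′} agree exactly on S, both lie in U with probability 2^{a(S)−2|a|}. In that case B′ contains the restriction of x_B to S. Consequently,

E[Y²] ≤ Σ_B λ_B Σ_{S⊆[k]} 2^{a(S)} λ{B′ : B′ contains x_B|_S} ≤ 2^k μ.

By Cauchy–Schwarz, Pr[Y > 0] ≥ 2^{−k}μ. Averaging over the marks, U has a marked visitor with probability at least 2^{−k−1}. Given U, this probability is at most min(1, new(U)/d). This proves (3).

Now draw L independent a-random boxes and accumulate their visitors, setting the deficit to zero once σ visitors are found. By (3), the expected final deficit is at most

σ(1−2^{−k−1})^L ≤ σ/(2M).

A deficit exceeding δσ is at least max(1, δσ) = σ/M. By Markov's inequality, it occurs with probability at most 1/2.

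Finally, take the union of the L groups at each position. The resulting box contains all L boxes and keeps places independently, with probability at most min(1, L2^{−a_i}) = 2^{−b_i}. Support is monotone under inclusion, so the lemma follows. ∎

### 4.2 Random Independent Splitting

To ensure compactness, we split within discs. Fix ε ∈ (0,1], and put η = ε√ρ/6 and H = ⌈18√k/ε⌉.

A *layout* assigns to each position i a coset of HηZ² in ηZ² and a radius R_i that is a positive multiple of η, subject to

(1/k) Σ_i R_i² ≤ (1+ε)ρ.

The discs of position i have radius R_i and are centered at the points of its coset. They are disjoint, since R_i ≤ √(2kρ) < Hη/2. A *region* consists of one disc per position. There are O(1) layouts.

Every ρ-compact pattern lies in a region of some layout. To see this, move the center of each smallest enclosing disc to the nearest point of ηZ², and enlarge its radius to a sufficient multiple of η. Each radius grows by at most 2η. Their root mean square is thus at most √ρ + 2η ≤ √((1+ε)ρ).

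**Algorithm 1: Random independent splitting.**

```
Input: snippet sets X_o, parameters σ, ρ, ε, δ
1  foreach layout and each b in {0, ..., ⌊log n⌋}^k do
2      foreach position i and each occupied disc D of position i do
3          Send each place of P_i in D, independently and uniformly,
           to one of 2^{b_i} subgroups of D;
4      Record the family of cells with support at least (1−δ)σ;
5  return the largest recorded family;
```

At each position, the places outside the discs form one extra subgroup, which is not used in any recorded cell.

**THEOREM 1.** *Fix k and ε ∈ (0,1]. Algorithm 1 uses O(n (log 2n)^{k+1}) arithmetic operations. It returns disjoint (1+ε)ρ-compact patterns of support at least (1−δ)σ, all cells of one independent splitting.*

*If m ≥ 1 disjoint frequent ρ-compact patterns exist, then with probability at least 1/3 the number returned is*

Ω( m^{1/g_k} / ((log 2m)^{k²+k} (log 2M)^k) ).

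*If these m patterns are separable, the same bound holds with m in place of m^{1/g_k}.*

PROOF. The properties of the output hold by construction. Each iteration counts visitors by sorting the (cell, trajectory) pairs, which gives the running time.

Let α = 1/g_k, or α = 1 in the separable case. Some layout accommodates Ω(m) of the given patterns. Suppose m_j ≥ 1 of them lie in its region j. Apply Lemma 2 or Lemma 3 to these patterns, and then apply Lemma 4 with each P_i restricted to the region's disc. We obtain a vector b^j with

2^{|b^j|} = Ω( m_j^α / ((log 2m)^{k²} L^k) ).

In the iteration b = b^j, each of the 2^{|b|} cells of region j is recorded with probability at least 1/2.

By (1), the vectors b^j take at most (log 2m)^k values. All are tried, since disjoint frequent patterns contain distinct snippets and so m ≤ n. Also, Σ_j m_j^α ≥ (Σ_j m_j)^α. Hence, for some b, the regions with b^j = b together have

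Ω( m^α / ((log 2m)^{k²+k} L^k) )

cells. By Markov's inequality, more than three quarters of them go unrecorded with probability at most 2/3. Since L = O(log 2M), the theorem follows. ∎

Repetition increases the success probability. For constant δ > 0, the guarantee depends on neither σ nor the database size.

**COROLLARY 1.** *Let OPT be the maximum coverage of a disjoint family of frequent ρ-compact patterns. Run Algorithm 1 with δ = 0, and return the recorded family of largest coverage. Its patterns are frequent and (1+ε)ρ-compact, and with probability at least 1/3 its coverage is*

Ω( σ (OPT/σ)^{1/g_k} / (log 2n)^{(k+1)²} ).

*For k ≤ 2, this is within a polylogarithmic factor of OPT.*

PROOF. Assume OPT > 0, and group the optimal patterns by support into intervals [s,2s), where s = σ, 2σ, 4σ, …. Some interval contains m patterns with sm ≥ OPT/(2 log 2n).

The splittings tried do not depend on the threshold. By Theorem 1 with threshold s, one of them has coverage Ω(s m^{1/g_k}/(log 2n)^{k²+2k}) with probability at least 1/3. Finally, s m^{1/g_k} ≥ σ(sm/σ)^{1/g_k}. ∎

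### 4.3 Discussion

The variance bound of [16] can be met by padding a scattered group with unvisited places. Such padding would make Theorem 1 false, even for k = 2.

**EXAMPLE 1.** Let P₁ have m places p_w at (√m,0), m places p′_w at (−√m,0), and m unvisited places at the origin. Let P₂ have m places z_w at one location. One trajectory has the snippets p_w z_w, another has the snippets p′_w z_w, and σ = 2. Adding all unvisited places to {p_w,p′_w}, and pairing this group with {z_w}, gives m disjoint frequent patterns of mean variance below 1.

Now take a subgroup of P₁ of size s, with u places on the right and u′ on the left. Its variance is

m(4uu′ + (u+u′)(s−u−u′))/s² ≥ m·min(u,u′)/s.

It occurs in at most min(u,u′) frequent cells. The subgroup sizes sum to 3m, so an independent splitting has at most 6ρ frequent cells of mean variance at most ρ.

Theorem 1 does extend, with slack, to variance measured on visits. Suppose a pattern contains snippets of σ distinct visitors, with mean squared distance at most kρ from their centroid in R^{2k}. For δ > 0, at least (1−δ)σ of them lie within distance √(kρ/δ) of the centroid. They span a (kρ/δ)-compact sub-box. Passing to sub-boxes preserves disjointness, so the theorem applies with these parameters.

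## 5. LOWER BOUNDS

Any collection of snippet sets over disjoint sets P_i can be realized by trajectories. Give each P_i its own category. Let each trajectory follow its snippets in turn, with gaps Δt inside a snippet and 2Δt between snippets.

We put all places in one disc of radius √ρ. Every pattern is then ρ-compact. Thus the results of this section also hold under the original variance constraint, and enlarging ρ does not affect them.

By Lemma 1, fix a cost system (𝒮,c) with positive integer costs and τ = g_k τ\*. Let y be an optimal fractional cover, so that y_S ≤ 1 for all S.

For a prime q ≥ Σ_S c(S), choose disjoint sets E_S ⊆ F_q of sizes c(S). Let W be the set of polynomials over F_q of degree below τ, and let m = |W| = q^τ. Write u_S(w) for the values of w on E_S. Distinct members of W agree at fewer than τ points. Therefore,

for w ≠ w′, the sets S with u_S(w) = u_S(w′) do not cover [k].  (4)

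### 5.1 Recursive Splitting

**THEOREM 2.** *For every k and infinitely many m, there is a database with σ ≤ 2^k that has m disjoint frequent ρ-compact patterns, but no separable family of more than m^{1/g_k} frequent patterns.*

PROOF. Create one trajectory for each S ∈ 𝒮, and set σ = |𝒮|. For every u ∈ F_q^{c(S)} and w ∈ W, this trajectory has a snippet whose i-th place is (i,S,u) if i ∈ S, and (i,w) otherwise. Define B_w by

G_i = {(i,w)} ∪ {(i,S,u_S(w)) : S ∋ i}.

Every B_w is frequent, and these boxes are disjoint by (4).

For any box B, let n_S(B) count the values u such that (i,S,u) ∈ G_i for all i ∈ S. Define

Φ(B) = Π_S n_S(B)^{y_S},

omitting the sets with y_S = 0. We claim that splitting position i of B into B′ and B″ gives Φ(B′) + Φ(B″) ≤ Φ(B).

This is clear if Φ(B) = 0. Otherwise, put Y = Σ_{S∋i} y_S ≥ 1. The counts for S not containing i are unchanged. The remaining ratios n_S(B′)/n_S(B) lie in [0,1], so the weighted AM–GM inequality gives

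Φ(B′)/Φ(B) ≤ Σ_{S∋i} (y_S/Y) · n_S(B′)/n_S(B).

Add the same inequality for B″. Since n_S(B′) + n_S(B″) ≤ n_S(B) for S ∋ i, the claim follows.

The root has Φ = q^{τ\*} = m^{1/g_k}. Every leaf containing a frequent pattern has Φ ≥ 1, so there are at most m^{1/g_k} such leaves. ∎

For the three pairs in [3], with unit costs and y_S = 1/2, this argument gives the bound q^{3/2} in the running example.

### 5.2 Arbitrary Efficient Algorithms

We now hide the values u_S(w) inside hard constraint problems.

**DEFINITION 6 (SHIFT SYSTEM).** A shift system of arity r over Z_Q is a list of constraints ((v₁,b₁),…,(v_r,b_r)), where the v_i are variables and b_i ∈ Z_Q. Assignments A₁,…,A_r satisfy a constraint if A_i(v_i) − b_i is the same for all i. The *value* of the system is the largest satisfiable fraction of its constraints.

Adding a constant to all assignments preserves the satisfied constraints. Thus one good solution supplies Q disjoint ones. The next lemma records the form of the reduction of Manurangsi, Nakkiran and Trevisan [11] that we need.

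**LEMMA 5.** *For every k there is a constant C with the following property. Fix finitely many pairs (r,Q), with 1 ≤ r ≤ k and Q sufficiently large. There is a polynomial-time reduction from an NP-hard promise problem that outputs one shift system per pair. On yes-instances, each has value at least (log Q)^{−C}. On no-instances, each has value at most CQ^{1−r}.*

PROOF. See Appendix.

**THEOREM 3.** *Fix k ≥ 3 and let δ = 2^{−k−2}. There is a constant C′ such that, for infinitely many constants m, the following cases are NP-hard to distinguish, given σ and a database in which every pattern is ρ-compact:*

*(Yes) There are m disjoint patterns of support at least σ.*

*(No) Every disjoint family of patterns of support at least (1−δ)σ has at most m^{1/g_k}(log m)^{C′} members.*

PROOF. Take q large. For each S ∈ 𝒮, use Lemma 5 with r = |S| and Q = q^{c(S)}, indexing the assignments by i ∈ S. Identify F_q^{c(S)} with Z_Q by any bijection.

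*Construction.* A constraint ((v_i,b_i))_{i∈S} has one snippet for each z ∈ Z_Q and w ∈ W. Its i-th place is (i,S,v_i,z+b_i) if i ∈ S, and (i,w) otherwise.

Let μ = (log q)^{−O(1)} be a common lower bound on the yes-values, and put t = ⌈ln(1/δ)/μ⌉. For every ordered t-tuple of constraints of system S, create a trajectory having all their snippets. Repeat these trajectories uniformly so that each S has the same number N₀. Set σ = ⌈(1−δ)|𝒮|N₀⌉. Since q and t are constants, the construction takes polynomial time.

*Yes case.* Let A_{S,i} be assignments of value at least μ. Define B_w by

G_i = {(i,w)} ∪ {(i,S,v,A_{S,i}(v)+u_S(w)) : S ∋ i, v a variable of system S}.

These m boxes are disjoint by (4). Each contains a snippet of every satisfied constraint. It therefore misses at most a fraction (1−μ)^t ≤ δ of the trajectories, and is frequent.

*No case.* Let B have support at least (1−δ)σ. It misses at most 2δ|𝒮|N₀ ≤ N₀/2 trajectories. By the union bound over a t-tuple, B contains a snippet of at least a fraction 1/(2t) of the constraints of each system.

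Fix S. For i ∈ S, let ν_{S,i} be the distribution of (i,S,v_i,z), for a uniform constraint and an independent uniform z. Put α_i = ν_{S,i}(G_i) > 0. The *list* of a variable v at position i is {z : (i,S,v,z) ∈ G_i}. Over a random constraint, the list of v_i has mean size Qα_i.

By Markov's inequality, at least a fraction 1/(4t) of the constraints have a snippet in B and have list size at most 4ktQα_i at every i ∈ S. Choose each A_i(v) independently and uniformly from its list, or arbitrarily if the list is empty. The expected fraction satisfied cannot exceed the value, so

(1/(4t)) Π_{i∈S} (4ktQα_i)^{−1} ≤ CQ^{1−|S|}.

Hence Π_{i∈S} α_i ≥ 1/(Q (log q)^{O(1)}).

Let ν_i be the average of ν_{S,i} over all S ∋ i, and put β_i = ν_i(G_i). Since β_i ≥ 2^{−k}ν_{S,i}(G_i), there is a number K = (log q)^{O(1)}, with K ≥ 1, such that

Π_{i∈S} β_i ≥ 1/(Kq^{c(S)}) for every S ∈ 𝒮.

As β_i ≤ 1 and y is a fractional cover,

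Π_i β_i ≥ Π_S (Π_{i∈S} β_i)^{y_S} ≥ K^{−|𝒮|} q^{−τ\*}.

The left side is the probability of B under ν₁ × ⋯ × ν_k, a distribution that does not depend on B. Thus at most K^{|𝒮|}q^{τ\*} = m^{1/g_k}(log m)^{O(1)} such boxes can be disjoint. ∎

For this δ, Theorems 1 and 3 match up to a power of log m. No polynomial-time algorithm guarantees a larger exponent unless P = NP, or NP ⊆ BPP if randomization is allowed. The constructed database has at most 2σ trajectories, so the exponent for coverage in Corollary 1 is optimal in the same sense.

## 6. RELATED WORK

Zhang et al. [16] define the patterns, the non-overlap requirement and the coverage objective studied here. They compare snippet clustering with grid-based and hierarchical baselines experimentally. We know of no earlier worst-case comparison of these strategies for their problem.

For k = 1 without geometry, maximizing the number of patterns generalizes the domatic number problem. Feige et al. [5] give a logarithmic approximation for that problem by random partitioning, with matching conditional hardness. Călinescu, Chekuri and Vondrák [3] extend the method to polymatroids, which include the truncated support min(σ, Sup). These are the closest algorithmic results. With several positions, disjoint patterns may share places, and this creates the cover gap.

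LeFevre et al. [10] compare single-dimensional and multidimensional partitions for anonymization. There, each person contributes one record, whereas here one visitor may support many patterns. Splitting trees and box partitions are also compared in communication complexity [7], where the aim is to minimize the number of monochromatic boxes. The random descent in Lemma 3 uses the familiar product structure of protocol paths.

Definition 5 adapts the notion of spread used by Alweiss et al. [1] and Frankston et al. [6], and the second moment calculation in Lemma 4 is standard. The potential in Theorem 2 is the join size bound of Atserias, Grohe and Marx [2]. Its behavior under splitting underlies worst-case optimal joins [12]. The polynomial construction is a weighted form of Shamir's secret sharing [13].

The constraint test in Lemma 5 and its analysis are due to Manurangsi et al. [11], building on Khot et al. [8]. Their hardness assumption now follows from the 2-to-2 theorem [4, 9]. Our contribution in Section 5.2 is the composition of these systems into a pattern packing problem.

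## 7. CONCLUSIONS

We determined the worst-case exponent of independent splitting for patterns of fixed length and bounded mean squared radius, allowing a factor 1+ε in that bound. The exponent is the reciprocal of the set cover gap. Recursive splitting cannot improve it, and improving it by any method is NP-hard.

Our results concern pattern count and coverage. Random subgroups may be spatially interleaved, and we have not evaluated their usefulness on real data. The best logarithmic factors, particularly for k = 2, remain open.

## APPENDIX

**Proof of Lemma 1:** Adding a twin of an element, belonging to exactly the same sets, preserves τ and τ\*. Hence g_k is nondecreasing.

Temporarily allow zero costs. Fix 𝒮 and a vertex y of its fractional cover polyhedron. Minimizing Σ_S c(S)y_S over c ≥ 0, subject to every integral cover costing at least 1, is a rational linear program. There are finitely many pairs (𝒮,y), so the largest ratio with τ > 0 is attained at rational costs.

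Delete all elements belonging to zero-cost sets, discard empty sets, and keep the cheapest of any duplicate sets. This preserves both optima. Restore the deleted elements as twins of a remaining element, and scale the costs to integers.

For the small values, give each nonempty subset of a member the least cost of a member containing it. Both optima are unchanged, and we may now require Σ_{S∋i} y_S = 1 for all i. The vertices of this polytope correspond to minimal balanced collections [14]. For k ≤ 3, these are the partitions and, when k = 3, the three pairs with weights 1/2.

In the last case, the two cheapest pairs form a cover costing at most 4/3 of the fractional cost. The three pairs with unit costs attain this ratio. ∎

**Proof of Lemma 3:** Fix a separating tree, and let m(v) count the members below node v. For a member B, let θ_i(B) be the product of m(child)/m(parent) over the splits of position i on the path to its leaf. Then Π_i θ_i(B) = 1/m.

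Fix a fragment x of type S. Descend from the root, following x at splits of positions in S. At other splits, choose a child with probability proportional to its count. Stop at a leaf or at a node of count zero.

If B contains x, its leaf is reached with probability Π_{i∉S} θ_i(B). Therefore,

Σ_{B contains x} Π_{i∉S} θ_i(B) ≤ 1.  (5)

Put e_i(B) = ⌊log(1/θ_i(B))⌋. There are at most D = (log 2m)^k possible vectors, so some vector e is shared by at least m/D members. For each of these members, the product in (5) is at least 2^{e(S)}/m. Under the uniform distribution on them, x is thus contained with probability at most D2^{−e(S)}.

Let a_i = max(0, e_i − ⌈log D⌉). If a(S) ≥ 1, then a(S) ≤ e(S) − log D. If a(S) = 0, the spread condition is automatic. Hence the family is a-spread. Since |e| ≥ log m − k, we have 2^{|a|} ≥ m/(4D)^k. ∎

**Proof of Lemma 5:** For r = 1, a single constraint suffices. For r ≥ 2, we follow [11] and use two published results.

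A *unique game* is a bipartite graph with a permutation π_{uv} of [N] on each edge. A labeling ℓ satisfies the edge if ℓ(u) = π_{uv}(ℓ(v)). The value is the largest satisfiable fraction of edges.

**(F1)** [4, 9] For every sufficiently small γ > 0, there is an N for which it is NP-hard to distinguish value at least 1/3 from value at most γ.

A θ-correlated copy of x ∈ Z_Q^N independently keeps each coordinate with probability θ and otherwise resamples it uniformly. Let T_θf(x) be the mean of f on such a copy. Let Inf_j^{≤d}(f) be the sum of the squared magnitudes of the Fourier coefficients of degree at most d that involve coordinate j. It is convex in f. For f with values in [0,1], each of these influences is at most 1 and their sum is at most d.

**(F2)** [11, Lemma 3] Let Q be sufficiently large and 0 ≤ θ ≤ ((r−1) log Q)^{−1/2}. There are d, κ > 0, depending only on r and Q, such that every f : Z_Q^N → [0,1] with mean 1/Q and all Inf_j^{≤d}(f) ≤ κ satisfies

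E[(T_θf)^r] ≤ 2^{O(r)}Q^{−r}.

The cited lemma treats the largest θ. Smaller values follow because noise operators contract the r-norm.

*Construction.* Start from the game in (F1), and put θ = 1/(r⌈log Q⌉). Choose one representative x₀ from each orbit of Z_Q^N under addition of multiples of **1**. Create a variable (v,x₀) for each right vertex v and each representative. An assignment A_i defines functions

h_v^i(x₀ − b**1**) = A_i(v,x₀) − b.

Each such function takes every value with probability 1/Q.

To generate a constraint, choose a left vertex u with probability proportional to its degree, and a uniform x ∈ Z_Q^N. Independently for each i, choose a uniform edge (u,v_i) and a θ-correlated copy x^i of x. Require all the values h_{v_i}^i(x^i ∘ π_{uv_i}) to agree, where (x ∘ π)_j = x_{π(j)}. This is a shift constraint.

*Yes case.* Take h_v^i(x) = x_{ℓ(v)}, for a labeling ℓ of value at least 1/3. The constraint holds if all r edges are satisfied and all copies keep coordinate ℓ(u). By Jensen's inequality, this has probability at least (θ/3)^r.

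*No case.* Define f_{i,u,z}(x) = Pr_v[h_v^i(x ∘ π_{uv}) = z], over a uniform edge at u. This function has mean 1/Q. By AM–GM, the acceptance probability satisfies

E_u Σ_z E_x Π_i T_θf_{i,u,z}(x) ≤ max_i E_u Σ_z E[(T_θf_{i,u,z})^r].

Fix i. Call u *bad* if Inf_j^{≤d}(f_{i,u,z}) > κ for some z and j. By (F2), a vertex that is not bad contributes at most 2^{O(r)}Q^{1−r}. A bad vertex contributes at most 1, since Σ_z f_{i,u,z} = 1.

Label each bad u with such a j. By convexity, for at least a fraction κ/2 of its edges, the coordinate π_{uv}^{−1}(j) has low-degree influence at least κ/2 on **1**[h_v^i = z]. Each v has at most 2dQ/κ coordinates with this much influence for some z. Label v with a uniform one of them, or arbitrarily if there is none.

The expected fraction of satisfied edges is at least Pr[u is bad]·κ²/(4dQ). Choose γ ≤ κ²Q^{−r}/(4d) for all the finitely many pairs (r,Q). Then Pr[u is bad] ≤ Q^{1−r}, and the acceptance probability is O(Q^{1−r}).

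Finally, the constraint distribution has polynomial support. Repeating constraints in proportion to rounded probabilities gives a polynomial-size list and changes every value by at most Q^{−r}. For large Q, both claimed bounds follow. ∎
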